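# Minimax Exponents for Synthesized Difference in Differences at Intermediate Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesized Difference in Differences (SDD) extends a randomized clinical trial (RCT) to excluded patients by learning three coefficients that combine four observational regressions. We ask how accurately *any* algorithm can learn them. We consider bounded outcomes, regressions of Hölder smoothness $1<s<d/2$ in $d$ covariates, and unknown observational covariate densities that are only bounded above and below. Each observational sample has $n$ patients, and the trial has $m\le n$.

For every fixed, well separated set of trial covariates, we determine the minimax squared error up to a factor $n^{o(1)}$. The answer depends on $m$, $n$ and a sufficiently small lower bound $\lambda$ on the eigenvalues of the trial's Gram matrix. For constant $\lambda$ it is
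$$\max\{m^{-1},\,(mn^{qs})^{-2/(qd+2)}\},$$
where $q=2$ for panels and $q=4$ for repeated cross sections whose composition may change. The parametric rate is thus unattainable once $m$ polynomially exceeds $n^{2s/d}$, and the two data formats then have different exponents. We also obtain the rate for the treatment effect function. Both rates persist under random recruitment when $\lambda\ge n^{-2s/d}$ and $m$ is below an explicit power of $n$.

## 1 Introduction

Clinicians often treat patients who would never have been admitted to the relevant RCT. Observational records cover these patients, but confounding distorts the comparisons that they support. Strobl and Lasko [1] proposed SDD to bridge the two kinds of data. The algorithm estimates the outcome regression in each treatment group before and after treatment. It then uses the trial to learn the linear combination of these four functions that equals the conditional average treatment effect (CATE).

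All causal information reaches the excluded patients through three coefficients. Fitting them looks like a parametric problem. The regressors are however unknown functions, and the observational data never measure them at exactly the covariates of the trial patients. Exclusion criteria can also make the regressors nearly collinear within the trial, which magnifies every mismatch. This leads to our goal:

> **Objective.** Find the smallest error that any algorithm can guarantee under the linear adjustment assumption of SDD, in terms of the two sample sizes and the collinearity in the trial.

We study smoothness $1<s<d/2$, which includes twice differentiable regressions on five or more covariates. Neither standard tool suffices in this range. Matching ignores the derivatives, while local interpolation leaves a bias larger than $n^{-1/2}$.

We give an algorithm that combines the two. It keeps a trial patient only if *every* observational sample contains an unusually close match, and it corrects the remaining gaps with local polynomials. Our main result shows that, for fixed and well separated trial covariates, no algorithm improves on its error by any power of $n$. The number of separately collected samples therefore enters the minimax exponent.

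Section 2 sets up the model, and Section 3 reviews earlier work. Section 4 introduces the rate, and Section 5 attains it. Section 6 gives the lower bounds, and Section 7 concludes. The Appendix contains the longer proofs.

## 2 Potential Outcomes

Let $Y_M(T)$ be the potential outcome under treatment $T\in\{0,1\}$, before ($M=0$) or after ($M=1$) administration. The CATE is $f(x)=\mathbb E(Y_1(1)-Y_1(0)\mid X=x)$. Write $\mu_{MT}(x)=\mathbb E(Y_M(T)\mid X=x,T)$ for the observational regressions, and set
$$g=\mu_{11},\qquad H=[-\mu_{01},\,-\mu_{10},\,\mu_{00}].$$
The population occupies $\mathcal S_O=[-1,1]^d$, whereas the trial recruits within $\mathcal S_R=[0,1/2]^d$. We adopt the identifying assumption and the coefficient range of [1].

**Assumption 1.** (Linear adjustment) $f=g+H\beta$ on $\mathcal S_O$ for some $\beta\in[0,3]^3$.

**Assumption 2.** (Intermediate smoothness) Outcomes lie in $[-1,1]$. Each $\mu_{MT}$ has Hölder norm of order $s$ at most $L$, where $1<s<d/2$.

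**Assumption 3.** (Rough densities) The observational data consist of $q$ independent *sources*, each with $n$ i.i.d. patients. Each source has its own unknown covariate density, between $1/3$ and $3$ times the uniform density on $\mathcal S_O$.

We treat two formats. Let $k$ count the sources needed to measure $H$.

- A *panel* has one source per treatment and records both outcomes of each patient, so $(q,k)=(2,2)$.
- *Repeated cross sections* have one source per treatment and time, so $(q,k)=(4,3)$.

The trial is independent of the sources and assigns treatment by a fair coin. Its patients respond independently. Under the randomization and selection assumptions of [1], the variable $D_i=2(2T_i-1)Y_i$ has mean $f(x_i)$ for a patient with covariates $x_i$.

**Assumption 4.** (Recruitment) The trial has $m\le n$ patients, recruited in one of two ways.

- *Fixed:* the $x_i\in\mathcal S_R$ are given points with $\|x_i-x_{i'}\|_\infty\ge\sigma m^{-1/d}$ for $i\neq i'$ and a constant $\sigma\in(0,1]$. Set $\Sigma=\frac1m\sum_iH(x_i)^TH(x_i)$.
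- *Random:* the $x_i$ are i.i.d. from an unknown density on $\mathcal S_R$ bounded above by $3\cdot4^d$. Set $\Sigma=\mathbb E\,H(x_1)^TH(x_1)$.

Fixed recruitment describes a trial whose volunteers are not modeled as a random sample. We finally quantify the invertibility required in [1].

**Assumption 5.** (Collinearity) $\Sigma\succeq\lambda I$ for some $0<\lambda\le1$.

Define the minimax risks
$$\mathcal R_\beta=\inf_{\widehat\beta}\sup\mathbb E|\widehat\beta-\beta|^2,\qquad \mathcal R_f=\inf_{\widehat f}\sup\mathbb E\int_{\mathcal S_O}(\widehat f-f)^2.$$
The suprema range over all distributions satisfying Assumptions 1–5. Under fixed recruitment, the $x_i$ stay fixed in the supremum. Constants $c,C>0$ depend only on $s,d,L,\sigma$ unless stated otherwise.

## 3 Related Work

Several methods calibrate observational regressions against a trial. Kallus et al. [2] add a linear correction in the covariates, while Li [3] regresses trial effects on the observational contrast in order to transport an average effect. Strobl and Lasko [1] bound the error of SDD by the errors of its component regressions. They give no lower bound and do not track collinearity. Sant'Anna and Xu [4] study the cost of compositional changes in Difference in Differences through efficiency bounds. In our problem, the cost appears in the exponent.

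The closest technical work concerns rough covariate densities. Dobriban et al. [5] estimate a constant noise variance by combining close pairs with polynomial fits at a larger scale. Aronow and Lopatto [6] prove a lower bound for that problem by perturbing the density and matching local moments. Kennedy et al. [7] and Hou and Li [8] study the pointwise CATE without hidden confounding.

We borrow the two scale idea from [5], which also resembles bias corrected matching [9]. From [6] we take the idea that a rough density can conceal changes in a regression on sparsely populated neighborhoods. Our problem adds several sources that must be matched at once and a Gram matrix that may be nearly singular.

Three other ideas play a role. We handle noisy regressors with split sample instruments [10]. A product of two sample sizes appears in our threshold, as it does in likelihood-free testing [11]. Finally, we obtain priors through convex duality, in the spirit of [12, 13]. We bound every statistic that could separate two hypotheses, which avoids constructing the matching priors explicitly.

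## 4 Synthesized Difference in Differences

### 4.1 The Existing Guarantee

SDD estimates $f$ from the trial and $(g,H)$ from the sources. It then fits $\beta$ by constrained, regularized least squares. Theorem 3 of [1] bounds the error by the sum of the two nonparametric errors and $m^{-1/2}$. With optimal Hölder regressions [14], this gives a squared error of order $m^{-2s/(2s+d)}$ for a fixed invertible $\Sigma$.

The authors also report the rate $m^{-1/2}+n^{-1/2}$ for their kernel implementation. These statements concern a fixed distribution. We will show that the first can be improved uniformly over our model, while the second can fail to hold uniformly even for $\beta$ alone.

### 4.2 The Rate

Define
$$\pi(b)=\min\{1,n^sb^d\},\qquad A=\max\Big\{1,\ \frac1{n\lambda^{1+d/(2s)}},\ \frac1{n^{ks}\lambda^{1+kd/2}}\Big\}.$$
Up to constants, $\pi(b)$ is the chance that a source supplies an estimate with bias at most $b$ for a given trial patient. The factor $A$ is the variance inflation caused by not knowing $H$.

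Let $b_*$ balance bias against variance by solving $mb_*^2\pi(b_*)^q=A$. Our rate is
$$\rho=\min\Big\{1,\frac{b_*^2}{\lambda}\Big\},\qquad\text{where}\quad b_*^2=\max\Big\{\frac Am,\ \Big(\frac{A}{mn^{qs}}\Big)^{\frac2{qd+2}}\Big\}.\tag{1}$$

## 5 Matched Synthesis

### 5.1 Probes

We first estimate a regression $\mu$ at one point $x$. Fix small disjoint *anchor* cubes in $(1/2,1)^d$. Choose them so that values at any one point per cube determine a unique polynomial of degree below $s$, with uniformly bounded interpolation weights. Such cubes exist by continuity around any unisolvent set.

For $0<u\le1$, add the *match* cube $[0,u/2]^d$. Scale all the cubes by $h\le1/4$ and translate them by $x$, reflecting coordinates if necessary to remain in $\mathcal S_O$.

The *probe* at $x$ is *available* if every cube contains a patient. We then select one patient per cube without looking at outcomes. Let $(X_0,Y_0)$ be the match, and let $\widehat P$ interpolate the anchor outcomes. The probe reports
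$$\widehat\mu(x)=Y_0+\widehat P(x)-\widehat P(X_0).$$
In a panel, we apply the same weights to both outcomes.

**Lemma 1.** *Suppose that a source satisfying Assumptions 2 and 3 has a Poisson number of patients, with mean a fixed multiple of $h^{-d}$. The probe is available with probability between $cu^d$ and $Cu^d$. When available, it is bounded by $C$, and its bias given the covariates is at most $Cuh^s$.*

*Proof.* The cube counts are independent Poisson variables. Their means have order one for the anchors and order $u^d$ for the match. This gives the probability bounds.

The probe has bounded weights and is exact for polynomials of degree below $s$. We may therefore replace $\mu$ by its Taylor remainder at $x$. The remainder is at most $C(uh)^s\le Cuh^s$ at the match. Its interpolant has gradient at most $Ch^{s-1}$, so it changes by at most $Cuh^s$ between $x$ and $X_0$. ∎

### 5.2 The Algorithm

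We summarize the procedure in Algorithm 1. It takes $s,L,\sigma,\lambda$ as known and uses a small constant $\delta\in(0,1]$ chosen in the proof.

> **Algorithm 1: Matched SDD**
>
> **Input:** RCT data, observational data. **Output:** $\widehat\beta$, $\widehat f$.
>
> 1. Take a Poisson$(n/2)$ number of patients from each source, capped at $n$. Assign each to one of two halves by a fair coin.
> 2. Probe the first half at each $x_i$, with $h=\frac\sigma4n^{-1/d}$ and $u^d=\pi(b_*)$. Call the results $\widehat g_i,\widehat H_i$. Let $I_i$ indicate that all $q$ probes are available.
> 3. Assign the patients of the second half independently to $G=\lceil n(\delta\sqrt\lambda)^{d/s}\rceil$ folds. Probe each fold with parameters $h'=hG^{1/d}$ and $u'^d=\pi(\delta\sqrt\lambda)$. Record the estimate of $H(x_i)$ if all $k$ probes are available, and zero otherwise. Let $W_i$ be the average over folds.
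> 4. Solve $\sum_iI_iW_i^T(D_i-\widehat g_i-\widehat H_i\widetilde\beta)=0$. Project $\widetilde\beta$ onto $[0,3]^3$ to obtain $\widehat\beta$. Set $\widehat\beta=0$ if the system is singular.
> 5. Return $\widehat f=\check g+\check H\widehat\beta$, where $\check g,\check H$ are rate optimal regressions on $\mathcal S_O$.

Under random recruitment, we first thin the trial to a separated subset, as described in the Appendix.

### 5.3 Consistency

**Theorem 1.** (Convergence rate) *Under Assumptions 1–5, with either type of recruitment, Algorithm 1 satisfies*
$$\mathbb E|\widehat\beta-\beta|^2\le C\rho,\qquad \mathbb E\int_{\mathcal S_O}(\widehat f-f)^2\le C\big(n^{-2s/(2s+d)}+\rho\big).$$

For constant $\lambda$, we have $\rho\le C(m^{-1}+n^{-2s/d})$. The nonparametric rate in the trial size has thus disappeared.

## 6 Optimality

### 6.1 Lower Bounds

Algorithm 1 may discard all but a vanishing fraction of the trial. Our main result shows that this loses nothing in the exponent. Below, $m_0$ and $\lambda_0$ are positive constants depending only on $s,d,L,\sigma$.

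**Theorem 2.** (Fixed recruitment) *Consider Assumptions 1–5 with fixed recruitment. For each $\eta>0$ and all sufficiently large $n$,*
$$\mathcal R_\beta\ge n^{-\eta}\rho,\qquad \mathcal R_f\ge c\,n^{-2s/(2s+d)}+n^{-\eta}\rho.$$
*These bounds hold uniformly over $m_0\le m\le n$, over $0<\lambda\le\lambda_0$, and over all trial covariates permitted by Assumption 4.*

**Theorem 3.** (Random recruitment) *The same bounds hold under random recruitment if, in addition,*
$$\lambda\ge n^{-2s/d}\qquad\text{and}\qquad m^{2q-1}\le n^{q+2(q-1)s/d}.$$

The last condition always permits $m\le n^{2/3}$ for panels and $m\le n^{4/7}$ for cross sections. For every $s<d/2$, it also permits trials polynomially larger than $n^{2s/d}$.

The proofs rest on three observations:

1. A statistic that separates two nearby values of $\beta$ must have a nearly constant expectation across the nuisance functions.
2. Because the densities are rough, the same remains true after weighting by where the patients fall.
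3. Unless every source has close patients, a polynomial identity expresses sensitivity to $\beta$ through sensitivity to the nuisance functions.

Only rare configurations can therefore carry information.

### 6.2 Consequences

For constant $\lambda\le\lambda_0$, Theorems 1 and 2 give the rate in the abstract. They also locate the amount of collinearity that extrapolation can tolerate. Define
$$\lambda_*=\max\Big\{m^{-1},\ (mn)^{-\frac{2s}{4s+d}},\ \big(mn^{(q+k)s}\big)^{-\frac2{(q+k)d+4}}\Big\}.$$

**Proposition 1.** *In the setting of Theorem 2, $\mathcal R_f\ge n^{-o(1)}$ if $\lambda\le\lambda_*$. If $\lambda\ge n^\xi\lambda_*$ for a constant $\xi>0$, then $\mathcal R_f$ decays polynomially in $n$.*

*Proof.* Put $t=n\lambda^{d/(2s)}$. Checking $t\ge1$ and $t<1$ separately gives
$$m\lambda\,\pi(\sqrt\lambda)^q/A=\min\{m\lambda,\ m\lambda^2t,\ m\lambda^2t^{(q+k)s}\}.$$
This is at most one when $\lambda\le\lambda_*$, so $\rho=1$. It is at least $n^\xi$ when $\lambda\ge n^\xi\lambda_*$, so $\rho\le n^{-2\xi/(qd+2)}$. Apply Theorems 1 and 2. ∎

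As an example, take $d=10$, the largest dimension simulated in [1], with $s=2$, $m=n$ and fixed recruitment. The entries below are exact up to $n^{o(1)}$.

| | Panel | Cross sections |
|---|---|---|
| $\mathcal R_\beta$ for constant $\lambda$ | $n^{-5/11}$ | $n^{-3/7}$ |
| $\mathcal R_f$ for $\lambda=n^{-1/4}$ | $n^{-9/44}$ | $n^{-5/28}$ |
| Threshold $\lambda_*$ | $n^{-9/22}$ | $n^{-15/37}$ |

## 7 Conclusion

We determined the minimax exponents of the SDD model for $1<s<d/2$, rough observational densities and fixed, separated trial covariates. Three coefficients can be polynomially harder to learn than their number suggests, and following the same patients over time can improve the exponent. We have not determined the factor $n^{o(1)}$. Under random recruitment outside the range of Theorem 3, we prove only the upper bound.

## References

[1] E. V. Strobl and T. A. Lasko. Synthesized Difference in Differences. arXiv:2105.00455, 2021.

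[2] N. Kallus, A. M. Puli and U. Shalit. Removing hidden confounding by experimental grounding. *NeurIPS*, 2018.

[3] H. H. Li. Transporting treatment effects by calibrating large-scale observational outcomes. arXiv:2605.07285, 2026.

[4] P. H. C. Sant'Anna and Q. Xu. Difference-in-Differences with compositional changes. arXiv:2304.13925.

[5] E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

[6] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[7] E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.

[8] Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

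[9] A. Abadie and G. W. Imbens. Bias-corrected matching estimators for average treatment effects. *Journal of Business & Economic Statistics*, 2011.

[10] J. D. Angrist and A. B. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 1995.

[11] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[12] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[13] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

## A Proofs

### A.1 Proof of Theorem 1

We may assume $b_*^2\le\lambda$, because $\widehat\beta$ is bounded. The cap in Line 1 binds with probability at most $Ce^{-cn}\le C\rho$. We therefore treat the halves and folds as independent Poisson processes. Consider fixed recruitment first.

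**Instruments.** Put $Z_i=H(x_i)\Sigma^{-1/2}$ and $V_i=u'^{-kd}W_i\Sigma^{-1/2}$. Then $\frac1m\sum_iZ_i^TZ_i=I$ and $|Z_i|^2\le C/\lambda$.

The probes in Line 3 have bias at most $C\delta\sqrt\lambda$. Lemma 1 gives
$$\mathbb EV_i=w_i(Z_i+O(\delta)),\qquad c\le w_i\le C,$$
with constants independent of $\delta$. Define $Q=\frac1m\sum_iu^{-qd}I_iV_i^TZ_i$. We fix $\delta$ so small that $z^T(\mathbb EQ)z\ge c_0|z|^2$ for all $z$ and some constant $c_0>0$.

Averaging over folds gives
$$\mathbb E|V_i-\mathbb EV_i|^2\le \frac{C}{\lambda Gu'^{kd}}\le CA.$$
By separation, the region used by $V_i$ overlaps those of at most $C(1+mG/n)\le CG$ other instruments. Also $1/(\lambda u'^{kd})\le C(A+1/\lambda)$.

Let $B_i$ be independent row vectors that are also independent of the instruments. Splitting the centered sum into $V_i^T(B_i-\mathbb EB_i)$ and $(V_i-\mathbb EV_i)^T\mathbb EB_i$ gives, in Frobenius norm,
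$$\mathbb E\Big\|\frac1m\sum_i\big(V_i^TB_i-\mathbb EV_i^T\mathbb EB_i\big)\Big\|^2\le\frac{CA}m\max_i\mathbb E|B_i|^2+\frac{C(A+1/\lambda)}{m^2}\sum_i|\mathbb EB_i|^2.\tag{2}$$

**The estimating equation.** The probes in Line 2 use disjoint neighborhoods, so they are independent across $i$. Recall that $A/(mu^{qd})=b_*^2$. Taking $B_i=u^{-qd}I_iZ_i$ in (2) yields $\mathbb E\|Q-\mathbb EQ\|^2\le C\rho$.

Next take
$$B_i=u^{-qd}I_i\big[\widehat H_i-H(x_i),\ D_i-\widehat g_i-\widehat H_i\beta\big],\qquad S=[S_1,S_2]=\frac1m\sum_iV_i^TB_i.$$
Lemma 1 gives $|\mathbb EB_i|\le Cb_*$ and $\mathbb E|B_i|^2\le Cu^{-qd}$. Hence $\|\mathbb ES\|\le Cb_*$. Inequality (2) and $b_*^2\le\lambda$ then give $\mathbb E\|S\|^2\le Cb_*^2$.

Line 4 is equivalent to
$$(Q+S_1\Sigma^{-1/2})\,\Sigma^{1/2}(\widetilde\beta-\beta)=S_2.$$
By Markov's inequality, the first matrix is within $c_0/2$ of $\mathbb EQ$ except with probability $C\rho$. When it is, $|\widehat\beta-\beta|^2\le C|S_2|^2/\lambda$. This proves the bound for $\beta$.

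**Random recruitment.** Take a Poisson$(m/2)$ number of trial patients, capped at $m$. The cap is again negligible. Keep those with no other selected patient within sup distance $m^{-1/d}$. The density bound ensures that a patient at any location is kept with probability at least $c$.

The matrix $\frac1m\sum_{\rm kept}Z_i^TZ_i$, formed with the population $\Sigma$, thus has mean at least $cI$. Group its terms by grid cubes of side $m^{-1/d}$. Each cube contributes at most one term and is independent of all but $C$ other cubes. The total variance is consequently at most $C\mathbb E|Z_1|^4/m\le C/(m\lambda)\le C\rho$.

Except with probability $C\rho$, the kept patients therefore satisfy Assumption 5 with $c\lambda$ in place of $\lambda$. Run Algorithm 1 with this value and $\sigma=1$. The preceding proof applies conditionally, since it is unchanged when the sums have fewer than $m$ terms. The rate changes by at most a constant factor.

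**The CATE.** For Line 5, split each Poisson source into $G'=\lceil n^{2s/(2s+d)}\rceil$ folds. Probe them with $u=1$ and radius $(G'/n)^{1/d}/4$. Average the available probes, returning zero if there are none. By Lemma 1, the squared error at each point is at most $C(G'/n)^{2s/d}+C/G'$. The result follows from
$$\widehat f-f=(\check g-g)+(\check H-H)\widehat\beta+H(\widehat\beta-\beta).\qquad∎$$

### A.2 The Cell Experiment

Fix $\eta\in(0,1)$ and take $n$ large. Put $K=\lceil3/\eta\rceil$. Let $h$ now be a power of two within a factor of two of $n^{-(1+\eta)/d}$, and put $a=n^{-\eta}h^s$.

In the lemmas below, $c$ and $C$ may depend on $\eta$. The constant in $O(\eta)$ depends only on $s$ and $d$. We write $x\lesssim y$ for $x\le(\log n)^Cy$.

**Outcomes.** All outcomes are signs, independent given the covariates. After known sign changes, the observational outcomes have means $H_1,H_2,H_3,g$. The trial arms have means $\pm f/2$. Each trial patient thus contributes one sign with mean $f/2$ and an uninformative coin.

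**Hypotheses.** Let $\mu_1,\ldots,\mu_q$ be the first $q$ of $H_1,H_2,H_3,g$. They belong to different sources, which we number accordingly. Let $v\in\{0,1\}^3$ have ones in its first $k$ entries. We take
$$\beta=(1,1,1)^T+\tau v,\qquad|\tau|\le\Delta\le n^{-\eta},$$
and test $\tau=\Delta$ against $\tau=-\Delta$. Let $0<\epsilon\le1/20$ be an amplitude, and put $b=\Delta\epsilon$. We will always have $b\ge n^{-C}$.

**Cells.** Source $j$ is a Poisson process with intensity $2np_j$, where $1/2\le p_j\le3/2$. A *cell* is a cube of half-width $h$, with local coordinate $y\in[-1,1]^d$. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in the interior of the cell and equal to one on $[-1/2,1/2]^d$.

Within a cell, each of the four regressions has a known *offset* bounded by $\epsilon$. We add $\chi P_j$ to $\mu_j$, where $P_j$ is a polynomial in $y$ of degree at most $K$.

Under fixed recruitment, the cell has one trial patient, at $y=0$. Under random recruitment, the trial is an additional Poisson source. It has intensity $4^{d+1}mp_0$ on the part of the cell where $y\in[-1/2,1/2]^d$, again with $1/2\le p_0\le3/2$.

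We condition on the cell having at most $K$ Poisson points. Let $\mathbf y$ list their locations and source labels in random order. Write $\mathbb E_p$ for expectation over $\mathbf y$. The *reference law* has $p\equiv1$ and fair signs. We denote its expectation by $\mathbb E_1$ and its $L^2$ norm by $\|\cdot\|$. All cell likelihood ratios below are taken relative to this law and lie in $[c,C]$.

### A.3 Weighting by Configuration

Consider a function $w$ of lists of one fixed length $N\le K$, extended by zero to other lengths. Say that $w$ has *cost* at most $B$ if
$$w(\mathbf y)=\int\prod_{\alpha=1}^Nf_{\alpha,\xi}(y_\alpha)\,d\nu(\xi),$$
where $|f_{\alpha,\xi}|\le1$ and $\nu$ has total variation at most $B$. The functions and the measure may be complex, and the functions may depend on source labels. Cost is subadditive and submultiplicative.

**Lemma 2.** *Let $\Gamma(\mathbf y)$ be integrable and invariant to the order of the list. Then, for every $p$,*
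$$|\mathbb E_p[w\Gamma]|\le C\operatorname{cost}(w)\sup_{p'}|\mathbb E_{p'}\Gamma|.$$

*Proof.* The law of $\mathbf y$ under $p$ has reference density proportional to $\prod_\alpha p(y_\alpha)$, with normalizing constant in $[c,C]$. We can absorb this product into $w$. By linearity, it then suffices to treat $p\equiv1$ and $w=\prod_{\alpha\le N}f_\alpha(y_\alpha)$ with real $|f_\alpha|\le1$.

Consider
$$(t_0,\ldots,t_N)\mapsto\mathbb E_1\Big[\Gamma\prod_{y\in\mathbf y}\Big(t_0+\sum_{l=1}^Nt_lf_l(y)\Big)\Big].$$
This polynomial has degree at most $K$. It is bounded by $C\sup_{p'}|\mathbb E_{p'}\Gamma|$ on a fixed neighborhood of $(1,0,\ldots,0)$. Its coefficients obey the same bound, up to a constant, by equivalence of norms.

Only lists of length $N$ contribute to the coefficient of $t_1\cdots t_N$. By exchangeability, that coefficient is $N!\,\mathbb E_1[w\Gamma]$. ∎

There are boundedly many choices of length and labels, and their indicators have cost one. We may therefore treat each choice separately.

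Fix a trial point $y_0$, sets $N_1,\ldots,N_q$ of other points, and thresholds $0<\kappa_j\le n^C$. For a coordinate $\iota\le d$, define
$$\varphi^{j\iota}(z)=\prod_{\alpha\in N_j}\frac{y_\alpha^\iota-z}{y_\alpha^\iota-y_0^\iota}=\sum_l\varphi_l^{j\iota}z^l.$$
As a function of coordinate $\iota$, this polynomial equals one at $y_0$ and vanishes on $N_j$.

**Lemma 3.** *There are nonnegative weights $\omega_{j\iota}(\mathbf y)$ and $\omega_*(\mathbf y)$ that sum to one and satisfy*
$$\operatorname{cost}(\omega_{j\iota})\lesssim1,\qquad\operatorname{cost}(\omega_{j\iota}\varphi_l^{j\iota})\lesssim\kappa_j.$$
*Moreover, $\omega_*>0$ only if*
$$\prod_{\alpha\in N_j}|y_\alpha^\iota-y_0^\iota|\le4^K/\kappa_j\qquad\text{for all }j,\iota.\tag{3}$$
*Given $y_0$ and the labels, each event in (3) has reference probability $\lesssim\min\{1,1/\kappa_j\}$. Events in different coordinates are independent. All $qd$ events are independent if the sets $N_j$ are disjoint.*

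*Proof.* Choose a smooth even $\zeta$ that is nonincreasing on $[0,\infty)$, equals one on $[-2,2]$ and vanishes outside $[-4,4]$. Choose a positive integer $\bar l=O(\log n)$ with $2^{\bar l}>\max_j\kappa_j$. Set
$$\zeta_l(z)=\zeta(2^lz)-\zeta(2^{l+1}z)\quad(0\le l<\bar l),\qquad\zeta_{\bar l}(z)=\zeta(2^{\bar l}z).$$
Expand
$$1=\prod_{\alpha,\iota}\sum_{l=0}^{\bar l}\zeta_l(y_\alpha^\iota-y_0^\iota),$$
where $\alpha$ ranges over $\bigcup_jN_j$. This has $\lesssim1$ terms, indexed by arrays $(l_{\alpha\iota})$. Assign a term to the first pair $(j,\iota)$ with $\prod_{\alpha\in N_j}2^{l_{\alpha\iota}}\le\kappa_j$. Assign it to $\omega_*$ if there is no such pair. Since $\zeta_l$ vanishes for $|z|>4\cdot2^{-l}$, we obtain (3).

Dilation preserves the $L^1$ norm of a Fourier transform. The functions $\zeta_l(z)$ thus have Fourier transforms bounded in $L^1$. So do the functions $2^{-l}\zeta_l(z)/z$ for $l<\bar l$, because $\zeta_0$ vanishes near zero. Since $e^{i\xi(z-z')}=e^{i\xi z}e^{-i\xi z'}$, these functions of $y_\alpha^\iota-y_0^\iota$ have cost at most $C$.

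A term assigned to $(j,\iota)$ has $l_{\alpha\iota}<\bar l$ throughout $N_j$. The numerator of $\varphi_l^{j\iota}$ is a sum of at most $2^K$ bounded products. Multiplying costs proves both bounds.

Finally, the coordinates are independent with bounded densities under the reference law. A product of at most $K$ such distances is below $t\le1$ with probability at most $Ct\log^K(e/t)$. ∎

### A.4 Hiding a Change in the Coefficients

Superscripts $o$ and $e$ denote the odd and even parts of a function under reversal of all outcome signs. For a given pair $(j,\iota)$, let $\partial_l$ differentiate with respect to the coefficient of $(y^\iota)^l$ in $P_j$.

We repeatedly use one consequence of equivalence of norms. If a polynomial of bounded degree is at most $M$ in absolute value on a box, then its derivative along a side of half-width $a$ is at most $CM/a$ there.

**Lemma 4.** *Suppose $a\le n^{-\eta}\epsilon$. For any offset, there are two finite priors on $(p,P)$ with all polynomial coefficients in $[-a,a]$. Their mixture likelihood ratios $R_\pm$, under $\tau=\pm\Delta$, satisfy*
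$$\|R_+^o-R_-^o\|^2+\epsilon^{-2}\|R_+^e-R_-^e\|^2\le\gamma^2,$$
*where*
$$\gamma^2=\begin{cases}n^{O(\eta)}\,b^2\pi(b)^q&\text{under fixed recruitment},\\ n^{O(\eta)}\,mh^d\,b^2\big(\pi(b)^q+\tfrac mn\pi(b)\big)&\text{under random recruitment}.\end{cases}$$

*Proof.* Let $2\gamma_0$ be the distance between the two convex sets of mixtures in the displayed Hilbert norm. It suffices to bound $\gamma_0$, so assume that it is positive.

The separation theorem gives a statistic $\Psi$ with $\|\Psi^o\|\le1$ and $\|\Psi^e\|\le1/\epsilon$, and a constant $\Psi_0$, with the following property. Let $F$ be the conditional mean of $\Psi-\Psi_0$ given $\mathbf y$, under $(P,\tau)$. For every $(p,P)$,
$$\mathbb E_pF\ge\gamma_0\ \text{ at }\tau=\Delta,\qquad \mathbb E_pF\le-\gamma_0\ \text{ at }\tau=-\Delta.$$
Put $M=\sup_{p,P,\tau}|\mathbb E_pF|<\infty$. The change of sign implies
$$\gamma_0\le M\le2\Delta\sup_{p,P,\tau}|\mathbb E_p\partial_\tau F|.\tag{4}$$

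The function $F$ is affine in the mean of each sign. Let $V_{y_0}$ be its derivative with respect to the value of $f$ at the trial point $y_0$. Then
$$\partial_\tau F=\sum_{y_0}(H(y_0)v)\,V_{y_0},\qquad|H(y_0)v|\le C\epsilon.$$
Differentiating the likelihood gives half the trial sign, which is odd, multiplied by $1+O(\epsilon)$. Hence
$$|V_{y_0}|\le C\,\mathbb E_1\big(|\Psi^o|+\epsilon|\Psi|\ \big|\ \mathbf y\big),$$
and the right side has $L^2$ norm at most $C$.

Apply Lemma 3 at each trial point with $\kappa_j=\kappa=n^{-\eta}a/b$. Let $N_j$ contain the points of source $j$ and all other trial points. Adding a multiple of $\varphi^{j\iota}$ to $P_j$ changes no observed mean except the one at $y_0$. Therefore
$$\big(1+\tau\mathbf 1\{j\le k\}\big)V_{y_0}=\sum_l\varphi_l^{j\iota}\partial_lF.\tag{5}$$

We have $|\mathbb E_p\partial_lF|\le CM/a$. Use (5) and Lemma 2 on each weight $\omega_{j\iota}$, and use Cauchy–Schwarz on $\omega_*$. Let $p_*$ be the reference probability that $\omega_*>0$ at some trial point. We obtain
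$$|\mathbb E_p\partial_\tau F|\lesssim\epsilon\kappa M/a+\epsilon\sqrt{p_*}.$$
Inequality (4) becomes $M\lesssim n^{-\eta}M+b\sqrt{p_*}$. Absorbing the first term gives $\gamma_0\lesssim b\sqrt{p_*}$.

It remains to bound $p_*$. Note that $\min\{1,1/\kappa\}^d\le n^{O(\eta)}\pi(b)$. With one trial point, the $N_j$ are disjoint, so (3) has conditional probability at most $n^{O(\eta)}\pi(b)^q$. With several, the events for $j=1$ alone give $n^{O(\eta)}\pi(b)$.

Under random recruitment, these two cases have probabilities at most $Cmh^d$ and $C(mh^d)^2$. Since $h^d\le1/n$, the claim follows. ∎

When $\epsilon$ is much smaller than $a$, we need a stronger bound. It exploits the fact that one sign carries no information about the square of its mean.

**Lemma 5.** *Consider fixed recruitment, zero offset and $\epsilon\le n^{-\eta}a$. There are two finite priors on $(p,P)$ with polynomial coefficients in $[-3a,3a]$. Each has $|H(0)v|=\epsilon$ with probability at least $1/2$. Their mixtures under $\tau=\pm\Delta$ satisfy*
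$$\|R_+-R_-\|^2\le n^{O(\eta)}\,b^2\pi(b)^q\,\epsilon^2\pi(\epsilon)^k.$$

*Proof.* Put $\theta=H(0)v=\sum_{j\le k}P_j(0)$. We parametrize $P$ by $\theta\in[-\epsilon,\epsilon]$ and by all coefficients other than $P_1(0)$, each in $[-a,a]$. Call a finite prior *eligible* if it gives mass at least $1/2$ to $|\theta|=\epsilon$.

Let $2\gamma_0>0$ be the $L^2$ distance between the two convex sets of eligible mixtures. Choose a separating statistic with $\|\Psi\|=1$, and subtract a constant as before. Its conditional mean has the form
$$F=U^0+f(0)V=U+\tau\theta V,\qquad U=U^0+V\sum_{j\le q}P_j(0).$$
Both $U^0$ and $V$ depend on $P$ only through its values at the observational points. They are affine in each such value.

Write $\bar U=\mathbb E_pU$, $\bar V=\mathbb E_pV$ and $M=\sup_{p,P}|\bar V|<\infty$. Separation gives, for every eligible prior $\Pi$,
$$\Big|\int\bar U\,d\Pi\Big|+\gamma_0\le\Delta\int\theta\bar V\,d\Pi\le bM.$$
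Point masses show that $|\bar U|\le bM$ and $\theta\bar V>0$ wherever $|\theta|=\epsilon$. In particular, $\bar V$ vanishes somewhere on every segment in the $\theta$ direction. Mixing an arbitrary point equally with a point having $|\theta|=\epsilon$ bounds $\bar U$ everywhere. Thus
$$\gamma_0\le bM,\qquad\sup|\bar U|\le3bM,\qquad M\le2\epsilon\sup|\partial_\theta\bar V|.\tag{6}$$

Apply Lemma 3 with $N_j$ equal to the points of source $j$ and
$$\kappa_j=\kappa=n^{-\eta}\frac{a^2}{b\epsilon}\quad(j\le k),\qquad\kappa_j=\kappa'=n^{-\eta}\frac ab\quad(j>k).$$
Fix $(j,\iota)$ and abbreviate $\varphi=\varphi^{j\iota}$.

For $j>k$, we have $V=\sum_l\varphi_l\partial_lU$, as in (5). Differentiating gives
$$\partial_\theta V=\sum_l\varphi_l\,\partial_\theta\partial_lU.\tag{7}$$

For $j\le k$, we use the Bézout kernel
$$\frac{z\varphi(z')-z'\varphi(z)}{z-z'}=1-\sum_{l,l'\ge1}\varphi_{l+l'}z^lz'^{l'}.$$
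It vanishes at every pair of distinct roots of $\varphi$, and these roots are almost surely distinct. The operator
$$\mathcal D=\partial_0^2-\sum_{l,l'\ge1}\varphi_{l+l'}\partial_l\partial_{l'}$$
therefore annihilates $U^0$ and $V$. Indeed, by the chain rule it multiplies each mixed derivative at two different points by the kernel at those points. The second derivatives at a single point vanish by affinity.

The product rule now gives $\mathcal DU=2\partial_0V$. In our parametrization, $\partial_0=\partial_\theta+\partial'$, where $\partial'$ is either zero or a derivative along a side of half-width $a$. Hence
$$\partial_\theta V=\tfrac12\mathcal DU-\partial'V.\tag{8}$$

Use (7) or (8) on each weight $\omega_{j\iota}$, and use Cauchy–Schwarz with $\|\partial_\theta V\|\le C$ on $\omega_*$. Lemma 2 and (6) give
$$|\partial_\theta\bar V|\lesssim\frac{bM}{\epsilon^2}+\frac{\kappa bM}{a^2}+\frac Ma+\frac{\kappa'bM}{a\epsilon}+\sqrt{p_*}.$$
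Each of the first four terms is at most $n^{-\eta}M/\epsilon$. Absorbing them in (6) yields $M\lesssim\epsilon\sqrt{p_*}$, and so $\gamma_0\lesssim b\epsilon\sqrt{p_*}$.

Finally, since $b\le\epsilon\le n^{-s/d}$, Lemma 3 gives
$$p_*\lesssim\kappa^{-kd}\kappa'^{-(q-k)d}\le n^{O(\eta)}\pi(b)^q\pi(\epsilon)^k.\qquad∎$$

### A.5 Combining Cells

Consider a cube of side $r\ge h$, called a *block*, that contains $N$ disjoint cells. Give the cells independent priors from Lemma 4. Outside the cells, let $p\equiv1$ and let the regressions equal their offsets. Assume that the offsets vanish at any trial point outside the cells.

Finally, multiply all regressions on the block by one hidden fair sign. We connect the two hypotheses by using
$$R_w=\tfrac{1+w}2R_++\tfrac{1-w}2R_-,\qquad -1\le w\le1,$$
in each cell before applying this sign.

**Lemma 6.** *The Fisher information about $w$ in the block is at most $CN\gamma^2\min\{1,(r/h)^d\epsilon^2\}$.*

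*Proof.* Let $s_i=\partial_w\log R_w$ be the score of cell $i$ when the hidden sign is positive. We take expectations under this sign. The scores are independent and centered, with $\mathbb Es_i^2\le C\gamma^2$. Revealing the sign proves the bound $CN\gamma^2$.

Put $t=(r/h)^d$ and assume $t\epsilon^2\le1$. Since $|R_w^o|\le C\epsilon$, the identity
$$s_i^e=\frac{R_w^e\,\partial_wR_w^e-R_w^o\,\partial_wR_w^o}{(R_w^e)^2-(R_w^o)^2}$$
gives $\mathbb E(s_i^e)^2\le C\epsilon^2\gamma^2$.

Let $\Lambda$ be the log likelihood ratio of the hidden sign, and let $z=\tanh(\Lambda/2)$ be its posterior mean. The block score is
$$\sum_i(s_i^e+zs_i^o)=(1-z)\sum_is_i^e+z\sum_is_i.$$
It is even, so we may compute its second moment under the positive sign. The first term on the right contributes at most $CN^2\epsilon^2\gamma^2$.

The variable $\Lambda$ is a sum of independent contributions $\ell_i$ from the cells and of contributions from the Poisson points outside them. Each is $O(\epsilon)$ and has mean $O(\epsilon^2)$. There are $O(t)$ cells and $O(t)$ outside points in expectation. Hence $\mathbb E(\Lambda-\ell_i)^2\le Ct\epsilon^2$.

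By independence, for $i\ne i'$,
$$\mathbb E[\Lambda^2s_i^2]\le Ct\epsilon^2\gamma^2,\qquad \mathbb E[\Lambda^2s_is_{i'}]=2\,\mathbb E[\ell_is_i]\,\mathbb E[\ell_{i'}s_{i'}]\le C\epsilon^2\gamma^2.$$
Sum these bounds and use $|z|\le|\Lambda|$ and $N\le t$. ∎

### A.6 Proofs of Theorems 2 and 3

We have $\rho=1$ whenever $\lambda\le1/n$. Since the model grows as $\lambda$ decreases, we may assume $\lambda\ge1/n$. Take
$$\Delta=n^{-C_2\eta}\sqrt\rho.$$
The constants $C_1,C_2\ge1$ will be large and independent of $\eta$. Since $\rho\ge1/m$, both constructions below have $b\ge n^{-C}$.

**Case 1: $C_1\sqrt\lambda>n^{-\eta}a$.** This case covers all of Theorem 3. Put
$$\epsilon=C_1\max\{\sqrt\lambda,n^{-s/d}\},$$
so that $a\le n^{-\eta}\epsilon$ and $\epsilon\le n^{O(\eta)}\sqrt\lambda$. Let $r$ be a power of two comparable to a large multiple of $\epsilon^{1/s}$. Then $r/h\to\infty$. Taking $\lambda_0$ small ensures $r\le1/4$ and $\epsilon\le1/20$.

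Cover $\mathcal S_R$ by a grid of blocks of side $r$, and give each block a label $l\in\{1,2,3\}$. Its offset is a smooth bump in $H_l$. The bump equals $\epsilon$ on the concentric cube of side $r/2$, called the *plateau*, and vanishes outside the concentric cube of side $3r/4$.

Under fixed recruitment, translate the grid so that the plateaus contain at least $2^{-d}m$ trial points. A random translation achieves this on average. Each block has at most $C(1+mr^d)\le2^{-d}m/6$ trial points, once $m_0$ is large and $\lambda_0$ is small. Greedy labeling then gives each label at least $2^{-d}m/6$ plateau points. Center a cell at every trial point in the support of a bump. These cells are disjoint, lie within their blocks and contain no other trial points.

Under random recruitment, tile $\mathcal S_R$ by blocks and tile each block by cells. Assign the labels cyclically. The trial is supported on a set of volume $4^{-d}$, so its normalized density is at most $3\cdot4^d$. The plateaus of each label again have trial probability bounded below by a constant.

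On a plateau with label $l$, the vector $H$ is within $o(\epsilon)$ of $\pm\epsilon$ times the $l$th coordinate vector. Thus $\Sigma\succeq c_d\epsilon^2I\succeq\lambda I$ for large $C_1$, where $c_d>0$ depends only on $d$.

Use independent blocks as in Lemma 6. We have
$$\min\{1,(r/h)^d\epsilon^2\}\le n^{O(\eta)}/A.$$
For $\lambda\ge n^{-2s/d}$, this follows directly from the definition of $A$. For the remaining values in Case 1, both the left side and $1/A$ are within $n^{O(\eta)}$ of $n^{-2s/d}$.

Under the conditions of Theorem 3, we also have $m/n\le\pi(b_*)^{q-1}$. This is immediate if $\pi(b_*)=1$. Otherwise $b_*\le n^{-s/d}$, so
$$\pi(b_*)^{q(q-1)}=\Big(\frac A{mb_*^2}\Big)^{q-1}\ge\Big(\frac{n^{2s/d}}m\Big)^{q-1}\ge\Big(\frac mn\Big)^q.$$

For large $C_2$, we have $b\le b_*$. There are at most $m$ cells under fixed recruitment and at most $h^{-d}$ under random recruitment. Lemmas 4 and 6 therefore bound the total Fisher information by
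$$n^{O(\eta)}\frac{mb^2\pi(b_*)^q}{A}=n^{O(\eta)}\frac{b^2}{b_*^2}.\tag{9}$$

**Case 2: $C_1\sqrt\lambda\le n^{-\eta}a$.** Only fixed recruitment remains. Put $\epsilon=C_1\sqrt\lambda$. Center a cell at each trial point, and divide the cells into three nearly equal groups.

In the first two groups, set $g=0$ and take $H=a\chi z_1^T$ or $H=a\chi z_2^T$, where $z_1,z_2$ form an orthonormal basis of $v^\perp$. These cells have the same law under both hypotheses. In the third group, use independent priors from Lemma 5.

With prior probability at least $0.9$, at least $m/8$ trial points have $|H(x_i)v|=\epsilon$. Also $|H(x_i)|\le6a$ everywhere in the trial. On this event, for $z\perp v$ and $t\in\mathbb R$,
$$(tv+z)^T\Sigma(tv+z)\ge\tfrac14a^2|z|^2+\tfrac18(|t|\epsilon-6a|z|)_+^2\ge c'\epsilon^2|tv+z|^2,$$
where $c'>0$ is absolute. Assumption 5 follows for large $C_1$.

In this case $\epsilon^2\pi(\epsilon)^k\le C/A$. Lemma 5 and the lower bound on cell likelihood ratios show that the total Fisher information along $R_w$ again obeys (9).

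**Completing the instances.** Wherever they have not been specified, set the regressions to zero and the functions $p_j$ to one. Add one fixed, small, nonzero bump to $H_1$ in the excluded cube $[-1,-1/2]^d$.

All regressions satisfy Assumption 2. The disjoint cell perturbations have Hölder norm $O(n^{-\eta})$, and our choice of $r$ makes the norm of the offsets at most $L/3$. Each normalized source density satisfies Assumption 3.

The two hypotheses have coefficient vectors at least $2\Delta$ apart. On the excluded cube, their CATEs are deterministic and differ by $2\Delta H_1$.

**Indistinguishability.** We have $b/b_*\le n^{O(\eta)-C_2\eta}$. Choose $C_2$ so that (9) tends to zero. Total variation along a path is at most half the integral of the square root of the Fisher information. The two mixtures are thus $o(1)$ apart.

Removing the conditioning on cell counts changes each mixture by at most $Cn^{1+\eta}n^{-\eta(K+1)}=o(1)$. Each Poisson source has mean size at least $2n$, and the Poisson trial has mean size at least $2m$. By subsampling, we can generate the original experiment except with probability $C/m$. For large $m_0$ and $n$, the two mixtures in that experiment have total variation at most $0.1$.

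Each prior gives mass at least $0.9$ to the model. Every test therefore errs with probability at least $(1-0.1-0.2)/2=0.35$ at some distribution in the model.

Apply this to the test that selects the hypothesis nearest to $\widehat\beta$, and to the test that selects the one nearest to $\widehat f$ in $L^2$ on the excluded cube. Both risks are at least
$$c\Delta^2=c\,n^{-2C_2\eta}\rho.$$

Finally, fix $\beta$, take uniform source densities, and fix a trial design and an $H$ satisfying Assumption 5, such as the offsets of Case 1 for $\lambda_0$. Let $g$ vary only on the excluded cube. This is an ordinary Hölder regression problem with $n$ observations. Its minimax integrated squared error is at least a constant multiple of $n^{-2s/(2s+d)}$, by the classical lower bound [14].

Taking the larger of the two bounds and decreasing $\eta$ proves both theorems. ∎
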